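# Exact Duality for Feasible Convex Problems of Bolza by Restriction to Moving Subspaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the minimization of

$$\Phi_{l,L}(x)=l(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt \tag{1.1}$$

over the space $A_n^r$ of absolutely continuous arcs $x:[0,T]\to R^n$ with $\dot x\in L_n^r$, where $1\le r\le\infty$ is fixed. The functions $l$ and $L(t,\cdot,\cdot)$ are convex and may take the value $+\infty$, and $L$ is merely measurable in $t$. An arc $x\in A_n^r$ is *feasible* if $\Phi_{l,L}(x)<+\infty$.

Rockafellar [8] paired (1.1) with the functional $\Phi_{m,M}$ on $A_n^1$, where

$$m(d_0,d_T)=l^*(d_0,-d_T),\qquad M(t,p,s)=L^*(t,s,p). \tag{1.2}$$

For a feasible problem, his duality theorem [8, Theorem 4] gives

$$\inf\Phi_{l,L}=-\liminf_{(d,q)\to(0,0)}\ \inf_{p\in A_n^1}\Big\{m(p(0)+d,p(T))+\int_0^T M(t,p+q,\dot p)\,dt\Big\}. \tag{1.3}$$

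Here $(d,q)\in R^n\times L_n^\infty$. Convergence is weak* convergence of nets if $r=1$, and convergence in the norm with exponent conjugate to $r$ otherwise. The lower limit cannot be deleted [8, Example 8]. Accordingly, the Euler–Lagrange and transversality conditions of [8, Theorem 5] are sufficient for optimality, but they are necessary only when there is no duality gap and the dual infimum is attained.

We replace (1.3) by the identity

$$\inf\Phi_{l,L}=-\min\Psi, \tag{1.4}$$

which involves no perturbations and in which the minimum is attained. **It requires only the standing assumptions of [8] and the existence of a feasible arc.** Under the same assumptions we obtain Euler–Lagrange, jump and transversality conditions that are both necessary and sufficient for optimality.

The functional $\Psi$ is built after two normalizations. We translate the problem so that the zero arc is feasible. If the endpoint constraints couple $x(0)$ with $x(T)$, we also adjoin $x(0)$ to the state. Let $S(t)$ then be the subspace spanned by the values of the feasible arcs at time $t$. We restrict $l$ and $L$ to this moving subspace, write into $L$ the state constraint $X(t)$ that it imposes locally, and take conjugates as in (1.2). The result is a dual Bolza functional with added terms for the singular part of $dp$.

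The dimension of $S(t)$ may vary. A dual arc is locally of bounded variation on an open dense set of times, but it can have infinite variation and can tend to infinity at countably many times. Examples show that these features are unavoidable. The sets $S(t)$ and $X(t)$ depend only on which arcs have finite cost. We give no general algorithm for finding them.

Earlier theorems of the type (1.4) depend on qualifications. Rockafellar [9] obtained an absolutely continuous dual solution under an integrability condition that excludes state constraints, together with a relative interior condition on the endpoints. In [10] and [11] he admitted state constraints and arcs of bounded variation, under interiority, continuity and integrability hypotheses. Pennanen and Perkkiö [6] weakened the continuity hypotheses to inner semicontinuity and outer regularity, while retaining interiority and integrability conditions; see [6, Theorem 3.4]. Hermosilla and Wolenski [5] developed the associated method of characteristics. The papers [5, 6, 11] also let the primal arcs jump, which we do not. For a class of continuous linear programs with constant coefficients, Shindin and Weiss [12] proved duality without a Slater condition.

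Our theorem contains the dual attainment theorem of [9]. When there is an arc interior to the state constraints and the endpoint condition of [9] holds, it gives a dual solution of bounded variation, with no restriction to subspaces and no regularity or integrability hypothesis beyond those of [8].

Several ideas in the proof have precedents. Restoring duality by passing to the smallest face that contains the feasible set is the facial reduction of Borwein and Wolkowicz [2]. Obtaining prices by supporting value functions at successive times is familiar in growth theory; see Weitzman [14] and Takekuma [13]. Our definition of $X(t)$ resembles the regularization of integrands by Bouchitté and Valadier [3]. Interpolating velocities over a simplex is a known way to construct arcs; see the proof of [6, Theorem 3.1]. What is new is that a restriction made in $R^n$, separately at each instant, always suffices, and that the resulting dual has an integral representation however $S(t)$ varies.

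The remaining sections are:

2. Assumptions and frames
3. The reduced dual functional
4. Construction of dual arcs
5. The conjugate of the action
6. Exact duality and conditions for a minimum
7. Dual arcs of bounded variation
8. Examples

The main results are Theorems 2 and 3 in Section 6.

## 2. Assumptions and Frames

The following assumptions, taken from [8], are in force throughout.

(A) *The functions $l$ and $L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous on $R^n\times R^n$.*

(B) *$L$ is measurable for the product of the Lebesgue $\sigma$-field in $t$ and the Borel $\sigma$-field in $(x,v)$.*

(C) *$L(t,x,v)\ge\langle x,s_0(t)\rangle+\langle v,p_0(t)\rangle-\alpha(t)$ for some $s_0\in L_n^1$, $p_0\in L_n^\infty$ and $\alpha\in L_1^1$.*

Write $C=\operatorname{dom}l$ and

$$\Lambda_{a,b}(x)=\int_a^bL(t,x(t),\dot x(t))\,dt.$$

By (C), the negative part of the integrand is summable along every absolutely continuous arc.

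Suppose that $\bar x\in A_n^r$ and $\Lambda_{0,T}(\bar x)<+\infty$. The substitution $x\to x+\bar x$ preserves (A)–(C). It does not change $\Phi_{m,M}$, since the changes in its two terms cancel on integration by parts. After this translation, and an alteration of $L$ on a null set of times, we may and do assume:

(D) *$L(\cdot,0,0)$ is finite and summable.*

If the problem is feasible, we can arrange in this way that the zero arc is feasible.

We can also arrange that $C$ is a product $C_0\times C_T$. To do so, adjoin a state $\xi\in R^n$, impose $\dot\xi=0$ through the Lagrangian, and use the boundary function equal to $l(\xi(T),x(T))$ when $\xi(0)=x(0)$ and to $+\infty$ otherwise. The map $x\to(x,x(0))$ is a cost-preserving bijection between the feasible arcs of the two problems.

We shall use three standard facts.

**(F1)** Let $f,g$ be extended-real-valued convex functions on a Euclidean space. Suppose that the relative interiors of their domains meet and that $f+g$ is bounded below on the common domain. Then both are proper, and
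$$\inf(f+g)=-\min_d\{f^*(d)+g^*(-d)\}.$$
See [7, Theorems 7.2 and 31.1].

**(F2)** A subset of $[0,T]\times R^k$ that is measurable in the sense of (B) has a Lebesgue measurable projection on $[0,T]$, and it admits a measurable selection over that projection [4, Theorems III.22 and III.23].

For the third fact, bounded variation is understood pointwise, with no normalization at discontinuities. Put $\Delta^+f(t)=f(t+)-f(t)$ and $\Delta^-f(t)=f(t)-f(t-)$, with $f(a-)=f(a)$ and $f(b+)=f(b)$ at the ends of the interval $[a,b]$ of definition. Let $D^cf$ be the nonatomic singular part of the measure $df$. Then

$$f(b)-f(a)=\int_a^b\dot f\,dt+D^cf([a,b])+\sum_t\big(\Delta^-f(t)+\Delta^+f(t)\big). \tag{2.1}$$

**(F3)** If two functions of bounded variation agree on a Borel set $E$, then their derivatives agree almost everywhere on $E$, and their nonatomic singular parts have the same restriction to $E$ [1, Proposition 3.92 and Remark 3.93].

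Let $S$ assign a linear subspace $S(t)\subset R^n$ to each $t\in[0,T]$. For $a<b$, let $\mathscr A[a,b]$ be the set of absolutely continuous arcs on $[a,b]$ such that

$$\dot x\in L^r,\qquad \Lambda_{a,b}(x)<+\infty,\qquad x(t)\in S(t)\ \text{ for every }t\in[a,b].$$

We call these arcs *admissible*. Each $\mathscr A[a,b]$ is convex and contains $0$. Admissibility is preserved by restriction, and by joining two arcs at a common endpoint. Set

$$R(t)=\{x(t)\mid x\in\mathscr A[0,T]\}.$$

We call $S$ a *frame* if $R(t)$ spans $S(t)$ for every $t$. The convex set $R(t)$ contains $0$, so it then has nonempty interior in $S(t)$.

The pointwise span of any family of arcs in $A_n^r$ with $\Lambda_{0,T}<+\infty$ is a frame. When the zero arc is feasible, we call

$$S(t)=\operatorname{span}\{x(t)\mid x\text{ feasible}\} \tag{2.2}$$

the *canonical frame*. Until the end of Section 5, $S$ is an arbitrary frame. Neighborhoods and interiors of time intervals are taken relative to $[0,T]$.

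Define

$$X(t)=\operatorname{cl}\{x(t)\mid x\text{ is admissible on some neighborhood of }t\},\qquad \sigma(t,e)=\sup_{\xi\in X(t)}\langle e,\xi\rangle. \tag{2.3}$$

The set $X(t)$ is closed and convex, and $R(t)\subset X(t)\subset S(t)$.

For each interval whose ends are rational multiples of $T$, choose a countable set of admissible arcs that is dense among them in the uniform norm. This gives arcs $y_j$, admissible on intervals $I_j$, such that

$$X(t)=\operatorname{cl}\{y_j(t)\mid t\in\operatorname{int}I_j\}\quad\text{for every }t. \tag{2.4}$$

In particular, $\sigma(t,e)$ and $\operatorname{dist}(\xi,X(t))$ are jointly Borel functions.

**LEMMA 1.** *The set $G$ of times near which $\dim S$ is constant is open and dense. Moreover, there are a countable Borel partition $\{E_i\}$ of $[0,T]$, compact intervals $U_i\supset E_i$, and matrices $Z_i$ with columns in $\mathscr A[0,T]$, such that the columns of $Z_i(t)$ are independent for $t\in U_i$ and form a basis of $S(t)$ for $t\in E_i$.*

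*Proof.* Given $t_0$, choose arcs in $\mathscr A[0,T]$ whose values at $t_0$ form a basis of $S(t_0)$. They remain independent on a compact interval that is a neighborhood of $t_0$. Hence $\dim S$ is lower semicontinuous, and its level sets are Borel. In any open interval, a point where $\dim S$ is largest belongs to $G$. This proves the first assertion.

For the second, cover each level set of $\dim S$ by countably many of the neighborhoods attached to its points. Intersect them with the level set, and make the resulting sets disjoint. ∎

Let $P(t)$ be the orthogonal projection onto $S(t)$. The matrix

$$P_i=Z_i(Z_i^*Z_i)^{-1}Z_i^*$$

(zero if $Z_i$ has no columns) is absolutely continuous on $U_i$ and equals $P$ on $E_i$. Put $\dot P=\dot P_i$ on $E_i$. By (F3), this is independent of the choices up to a null set.

If $x$ is absolutely continuous and $x(t)\in S(t)$ on an interval, then $x=P_ix$ on the part of $E_i$ in that interval. So (F3) gives

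$$\dot x(t)-\dot P(t)x(t)=P(t)\dot x(t)\in S(t)\quad\text{a.e.} \tag{2.5}$$

The *reduced* functions are defined by

$$\hat l(c_0,c_T)=l(c_0,c_T)\quad\text{if }c_0\in S(0),\ c_T\in S(T),$$

$$\hat L(t,x,v)=L(t,x,v)\quad\text{if }x\in X(t),\ v-\dot P(t)x\in S(t), \tag{2.6}$$

and are $+\infty$ elsewhere. The function $\hat L$ has the properties required of $L$ in (A)–(D). By (2.3) and (2.5), $\hat L=L$ almost everywhere along every admissible arc. In particular, for the canonical frame, $\Phi_{\hat l,\hat L}=\Phi_{l,L}$ on $A_n^r$.

Let $\hat m$ and $\hat M$ correspond to $\hat l$ and $\hat L$ as in (1.2). The function $\hat M$ is measurable [8, Theorem 2], and $\hat M(t,p,s)\ge-L(t,0,0)$.

## 3. The Reduced Dual Functional

A *dual arc* is a function $p:[0,T]\to R^n$, with $p(t)\in S(t)$ for every $t$, such that $\langle p,x\rangle$ has bounded variation for every admissible arc $x$ on its interval of definition.

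For a dual arc $p$, the function

$$p_i=P_ip=Z_i(Z_i^*Z_i)^{-1}(Z_i^*p)$$

has bounded variation on $U_i$ and equals $p$ on $E_i$. Thus $p$ is Borel. The same formula, with a basis chosen at a point of $G$, shows that *$p$ is locally of bounded variation on $G$*.

Put $\dot p=\dot p_i$ on $E_i$. Choose a finite nonatomic singular measure $\theta\ge0$ with respect to which all the $D^cp_i$ are absolutely continuous, and put $\nu=dD^cp_i/d\theta$ on $E_i$. By (F3), neither $\dot p$ nor $\nu\,d\theta$ depends on the choices.

If $x$ is admissible and $f=\langle p,x\rangle$, then $f=\langle p_i,x\rangle$ on $E_i$. The product rule and (F3) yield

$$\dot f=\langle\dot p,x\rangle+\langle p,\dot x\rangle\quad\text{a.e.},\qquad D^cf=\langle\nu,x\rangle\,d\theta. \tag{3.1}$$

The costs of jumps are

$$j_t^+(p)=\sup\{\Delta^+\langle p,x\rangle(t)\mid b>t,\ x\in\mathscr A[t,b]\},$$

$$j_t^-(p)=\sup\{\Delta^-\langle p,x\rangle(t)\mid a<t,\ x\in\mathscr A[a,t]\}, \tag{3.2}$$

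with $j_0^-=j_T^+=0$. They are nonnegative, since the zero arc is admissible.

Except at countably many times, these costs are values of support functions in $R^n$. Let $X^\pm(t)\supset X(t)$ be the closures of the sets of values $x(t)$ of the arcs in (3.2). If $p(s)$ has a finite cluster point $d^+$ as $s\downarrow t$, or $d^-$ as $s\uparrow t$, then respectively

$$j_t^+(p)=\sup_{\xi\in X^+(t)}\langle d^+-p(t),\xi\rangle,\qquad j_t^-(p)=\sup_{\xi\in X^-(t)}\langle p(t)-d^-,\xi\rangle. \tag{3.3}$$

The remaining possibility is that $|p(s)|\to\infty$ as $s$ tends to $t$ from one side. We then call $t$ a *pole*. A pole with $|p(t)|\le N$ is isolated from one side in the set $\{|p|\le N\}$, so there are at most countably many poles.

We now define

$$J(p)=\int_0^T\hat M(t,p(t),\dot p(t))\,dt+\int_{[0,T]}\sigma(t,\nu(t))\,d\theta+\sum_{0\le t\le T}\big(j_t^-(p)+j_t^+(p)\big), \tag{3.4}$$

$$\Psi(p)=\hat m(p(0),p(T))+J(p). \tag{3.5}$$

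The first integrand has a summable minorant, and the other terms of $J$ are nonnegative. So $J$ is well defined, with values in $(-\infty,+\infty]$. We use $\Psi$ only when $\hat l$ is proper.

**PROPOSITION 1.** *For $x\in\mathscr A[0,T]$ and every dual arc $p$,*

$$\Lambda_{0,T}(x)+J(p)\ge\langle p(T),x(T)\rangle-\langle p(0),x(0)\rangle. \tag{3.6}$$

*Equality holds if and only if*

$$(\dot p(t),p(t))\in\partial\hat L(t,x(t),\dot x(t))\quad\text{for almost every }t, \tag{3.7}$$

$$\nu(t)\text{ is normal to }X(t)\text{ at }x(t)\quad\text{for }\theta\text{-almost every }t, \tag{3.8}$$

$$j_t^\pm(p)=\Delta^\pm\langle p,x\rangle(t)\quad\text{for every }t. \tag{3.9}$$

*Proof.* Let $f=\langle p,x\rangle$. By (2.1) and (3.1), the left side of (3.6) minus the right side is

$$\int\big[\hat L(t,x,\dot x)+\hat M(t,p,\dot p)-\langle\dot p,x\rangle-\langle p,\dot x\rangle\big]dt+\int\big[\sigma(t,\nu)-\langle\nu,x\rangle\big]d\theta+\sum_{t,\pm}\big[j_t^\pm(p)-\Delta^\pm f(t)\big].$$

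Every bracket is nonnegative. Conditions (3.7)–(3.9) express their vanishing. ∎

## 4. Construction of Dual Arcs

For $0\le a<b\le T$, $d\in S(a)$ and $d'\in S(b)$, let

$$W_{a,b}(d,d')=\sup\{\langle d',x(b)\rangle-\langle d,x(a)\rangle-\Lambda_{a,b}(x)\mid x\in\mathscr A[a,b]\}. \tag{4.1}$$

This function is lower semicontinuous and is at least $-\kappa$, where $\kappa=\int_0^T|L(t,0,0)|\,dt$. Cutting arcs at an intermediate time gives

$$W_{a,b}(d,d')\le W_{a,t}(d,e)+W_{t,b}(e,d')\qquad(a<t<b,\ e\in S(t)). \tag{4.2}$$

The frame property allows us to achieve equality.

**LEMMA 2.** *If $W_{a,b}(d,d')<+\infty$ and $a<t<b$, then equality holds in (4.2) for some $e\in S(t)$.*

*Proof.* Define convex functions on $S(t)$ by

$$f(\xi)=\inf\{\langle d,x(a)\rangle+\Lambda_{a,t}(x)\mid x\in\mathscr A[a,t],\ x(t)=\xi\},$$

$$g(\xi)=\inf\{\Lambda_{t,b}(x)-\langle d',x(b)\rangle\mid x\in\mathscr A[t,b],\ x(t)=\xi\}.$$

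Both domains contain $R(t)$, which has nonempty interior in $S(t)$. Since arcs can be cut and joined at $t$, the infimum of $f+g$ over the common domain is the finite number $-W_{a,b}(d,d')$. Also $f^*(e)=W_{a,t}(d,e)$ and $g^*(-e)=W_{t,b}(e,d')$. Apply (F1). ∎

**PROPOSITION 2.** *Suppose that $w=W_{0,T}(d_0,d_T)<+\infty$. Then there are functions $p(t)\in S(t)$ and $\beta(t)\in R^1$ on $[0,T]$, with $p(0)=d_0$, $p(T)=d_T$, $\beta(0)=0$ and $\beta(T)=w$, such that*

$$W_{a,b}(p(a),p(b))\le\beta(b)-\beta(a)\qquad\text{whenever }a<b. \tag{4.3}$$

*Proof.* Put $Q(0)=\{(d_0,0)\}$ and $Q(T)=\{(d_T,w)\}$. For $0<t<T$ put

$$Q(t)=\{(e,\gamma)\in S(t)\times R^1\mid W_{0,t}(d_0,e)\le\gamma,\ \ W_{t,T}(e,d_T)\le w-\gamma\}.$$

This set is closed, and it is nonempty by Lemma 2.

It is also bounded. Indeed, its elements satisfy $-\kappa\le\gamma\le w+\kappa$. For each $x\in\mathscr A[0,T]$ they therefore satisfy

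$$\langle d_T,x(T)\rangle-\Lambda_{t,T}(x)-w-\kappa\ \le\ \langle e,x(t)\rangle\ \le\ \langle d_0,x(0)\rangle+\Lambda_{0,t}(x)+w+\kappa,$$

and the vectors $x(t)$ span $S(t)$. By Tychonoff's theorem, $Q=\prod_tQ(t)$ is compact.

For a finite set $\pi=\{0=t_0<\dots<t_N=T\}$, let $Q_\pi$ be the set of $(p,\beta)\in Q$ that satisfy (4.3) for $a,b\in\pi$. It is closed. Repeated use of Lemma 2 gives $e_i\in S(t_i)$, with $e_0=d_0$ and $e_N=d_T$, such that

$$\sum_{i=1}^NW_{t_{i-1},t_i}(e_{i-1},e_i)=w.$$

Let $p(t_i)=e_i$, and let $\beta(t_i)$ be the $i$th partial sum. By (4.2), inequality (4.3) holds for all pairs in $\pi$. In particular $(p(t_i),\beta(t_i))\in Q(t_i)$. Choosing the other coordinates arbitrarily in $Q(t)$, we see that $Q_\pi\ne\emptyset$.

Since $Q_{\pi\cup\pi'}\subset Q_\pi\cap Q_{\pi'}$, compactness provides a point common to all the $Q_\pi$. ∎

The bounds in this proof need not be uniform in $t$. This is why no interiority or regularity condition is required.

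## 5. The Conjugate of the Action

Inequality (4.3) concerns only admissible arcs, whereas $\hat M$ is a supremum over all pairs $(x,v)$. The next lemma passes from the one to the other.

**LEMMA 3.** *Let $s,p:[0,T]\to R^n$ and $\gamma:[0,T]\to R^1$ be measurable, and put*

$$h(t,x,v)=\hat L(t,x,v)-\langle s(t),x\rangle-\langle p(t),v\rangle+\gamma(t).$$

*Suppose that $h(t,x(t),\dot x(t))\ge0$ almost everywhere along each admissible arc. Then, for almost every $t$, $h(t,\cdot,\cdot)\ge0$ on $R^n\times R^n$.*

*Proof.* The set $N$ of times at which $h(t,\cdot,\cdot)$ takes a negative value is measurable by (F2). Suppose that it has positive measure. After removing a null set from $N$, we may assume that the arcs in (2.4) satisfy

$$\dot y_j(t)\text{ exists and }\hat L(t,y_j(t),\dot y_j(t))<+\infty\qquad(t\in N\cap\operatorname{int}I_j). \tag{5.1}$$

We shall construct an admissible arc that contradicts the hypothesis.

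First fix $t\in N$, and let $k=\dim S(t)$ and $g(\xi)=\inf_vh(t,\xi,v)$. The function $g$ is convex. By (2.4) and (5.1), its domain is a dense convex subset of $X(t)$. The domain therefore contains a $k$-dimensional simplex $\Sigma$, and $g$ is bounded above on $\Sigma$.

Choose $\xi$ with $g(\xi)<0$. For small $\varepsilon>0$, convexity makes $g$ negative on the $k$-dimensional simplex $(1-\varepsilon)\xi+\varepsilon\Sigma\subset X(t)$. By (2.4), this simplex contains affinely independent points $y_{j_0}(t),\dots,y_{j_k}(t)$ with $t\in\operatorname{int}I_{j_i}$.

Write $x_i=y_{j_i}$. These arcs are affinely independent throughout some compact interval $I\subset\bigcap_i\operatorname{int}I_{j_i}$ that is a neighborhood of $t$ and whose ends are rational multiples of $T$. Moreover, for some integer $\rho$ there are vectors $w_0,\dots,w_k$ with

$$|w_i|\le\rho,\qquad\hat L(t,x_i(t),\dot x_i(t)+w_i)\le\rho,\qquad h(t,x_i(t),\dot x_i(t)+w_i)<0. \tag{5.2}$$

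There are only countably many choices of $(k,j_0,\dots,j_k,I,\rho)$. For each choice, let $B$ be the set of $t\in N\cap I$ at which $\dim S(t)=k$ and (5.2) is solvable. These sets are measurable by (F2), and they cover $N$. Fix a choice for which $B$ has positive measure. By (F2), select measurable solutions $w_i(t)$ of (5.2) on $B$, and put $w_i=0$ on $I\setminus B$.

For $t\in B$, (5.1), (5.2) and (2.6) show that both $\dot x_i-\dot Px_i$ and $\dot x_i+w_i-\dot Px_i$ lie in $S(t)$. Hence $w_i(t)\in S(t)$. At these times the vectors $x_\mu-x_0$, $1\le\mu\le k$, form a basis of $S(t)$. Consequently, on all of $I$ there are unique coefficients with

$$w_i(t)=\sum_{\mu=0}^ka_{\mu i}(t)x_\mu(t),\qquad\sum_{\mu=0}^ka_{\mu i}(t)=0.$$

They are measurable. They are also bounded, because the $w_i$ are bounded and the $x_\mu-x_0$ are continuous and independent on the compact interval $I$.

Take a density point $t_0$ of $B$ and solve the linear system

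$$\dot\lambda_\mu=\sum_{i=0}^ka_{\mu i}(t)\lambda_i,\qquad\lambda_\mu(t_0)=\frac1{k+1}.$$

The solution is Lipschitz and satisfies $\sum\lambda_\mu=1$. Its components are positive on a compact interval $I'\subset I$ that is a neighborhood of $t_0$. On $I'$ put $x=\sum\lambda_ix_i$. Then $x(t)\in S(t)$ for every $t\in I'$, and

$$\dot x=\sum_i\lambda_i(\dot x_i+w_i)\in L^r.$$

By convexity, $L(t,x,\dot x)$ is at most $\rho$ almost everywhere on $B\cap I'$, and at most $\max_iL(t,x_i,\dot x_i)$ almost everywhere on $I'\setminus B$. So $x$ is admissible. But convexity and (5.2) also give $h(t,x,\dot x)<0$ almost everywhere on $B\cap I'$, which has positive measure. This is the required contradiction. ∎

**PROPOSITION 3.** *If $p(t)\in S(t)$ and $\beta(t)\in R^1$ satisfy (4.3), then $p$ is a dual arc and $J(p)\le\beta(T)-\beta(0)$.*

*Proof.* For $x\in\mathscr A[a,b]$, inequality (4.3) implies that

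$$t\to\beta(t)+\Lambda_{a,t}(x)-\langle p(t),x(t)\rangle \tag{5.3}$$

is nondecreasing on $[a,b]$. Taking $x=0$, we see that $\beta$ has bounded variation, with $D^c\beta\ge0$ and $\Delta^\pm\beta\ge0$. Then (5.3) shows that $p$ is a dual arc.

The derivative, the nonatomic singular part and the jumps of (5.3) are all nonnegative. We use these three facts in turn.

By (3.1), the first fact is the hypothesis of Lemma 3 with $s=\dot p$ and $\gamma=\dot\beta$. Thus

$$\hat M(t,p(t),\dot p(t))\le\dot\beta(t)\quad\text{a.e.} \tag{5.4}$$

Next let $\eta$ be the density of the part of $D^c\beta$ that is absolutely continuous with respect to $\theta$. By (3.1), the second fact gives $\langle\nu,y_j\rangle\le\eta$ at $\theta$-almost every point of $I_j$. Taking the countable supremum and using (2.4), we get $\sigma(t,\nu(t))\le\eta(t)$ for $\theta$-almost every $t$. Hence

$$\int\sigma(t,\nu)\,d\theta\le D^c\beta([0,T]). \tag{5.5}$$

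Finally, the third fact gives

$$j_t^\pm(p)\le\Delta^\pm\beta(t)\quad\text{for every }t. \tag{5.6}$$

Integrate (5.4), sum (5.6), add (5.5), and apply (2.1) to $\beta$. ∎

**THEOREM 1.** *Assume* (A)–(D), *and let $S$ be a frame. For all $d_0\in S(0)$ and $d_T\in S(T)$,*

$$W_{0,T}(d_0,d_T)=\min\{J(p)\mid p\text{ a dual arc},\ p(0)=d_0,\ p(T)=d_T\}. \tag{5.7}$$

*Proof.* By Proposition 1, every dual arc with these endpoints has $J(p)\ge W_{0,T}(d_0,d_T)$. Such arcs exist, for instance the one that vanishes on $(0,T)$. This settles the case where the left side is $+\infty$. If it is finite, Propositions 2 and 3 give a dual arc for which equality holds. ∎

## 6. Exact Duality and Conditions for a Minimum

Let

$$\hat C=\operatorname{dom}\hat l,\qquad F=\{(x(0),x(T))\mid x\in\mathscr A[0,T]\}.$$

**THEOREM 2.** *Assume* (A)–(D) *and one of the following:*

(a) *the zero arc is feasible, $C=C_0\times C_T$, and $S$ is the canonical frame;*

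(b) *$S$ is a frame for which every feasible arc is admissible, and $\operatorname{ri}\hat C\cap\operatorname{ri}F\ne\emptyset$.*

*Then*

$$\inf\{\Phi_{l,L}(x)\mid x\in A_n^r\}=-\min\{\Psi(p)\mid p\text{ a dual arc}\}. \tag{6.1}$$

*If the left side is $-\infty$, this means that $\Psi\equiv+\infty$. Every feasible problem satisfying* (A)–(C) *is brought into case* (a) *by the two normalizations of Section 2.*

*Proof.* We first show that (a) implies (b). Feasible arcs are admissible by (2.2). Choose feasible arcs $x_0=0,x_1,\dots,x_N$ whose initial values span $S(0)$ and whose terminal values span $S(T)$, and let $\bar x$ be their average. Since $C$ is a product,

$$\operatorname{conv}\{x_i(0)\}\times\operatorname{conv}\{x_i(T)\}\subset\hat C.$$

Therefore $(\bar x(0),\bar x(T))$ is interior to $\hat C$ in $S(0)\times S(T)$. It also belongs to $F$. An open subset of $S(0)\times S(T)$ that meets the convex set $F$ meets $\operatorname{ri}F$, so (b) holds.

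Now assume (b). For a feasible $x$ and a dual arc $p$, we have

$$\hat l(x(0),x(T))+\hat m(p(0),p(T))\ge\langle p(0),x(0)\rangle-\langle p(T),x(T)\rangle. \tag{6.2}$$

Adding (3.6) gives

$$\Phi_{l,L}(x)+\Psi(p)\ge0. \tag{6.3}$$

This proves (6.1) when the infimum is $-\infty$.

Otherwise the infimum is finite, since (b) implies feasibility. On $S(0)\times S(T)$ define

$$V(c_0,c_T)=\inf\{\Lambda_{0,T}(x)\mid x\in\mathscr A[0,T],\ x(0)=c_0,\ x(T)=c_T\}.$$

This convex function has domain $F$, and $V^*(-d_0,d_T)=W_{0,T}(d_0,d_T)$. The infimum of $\hat l+V$ over $\hat C\cap F$ is $\inf\Phi_{l,L}$. By (F1),

$$\inf\Phi_{l,L}=-\min_{d_0\in S(0),\,d_T\in S(T)}\{\hat m(d_0,d_T)+W_{0,T}(d_0,d_T)\}.$$

Theorem 1 turns the right side into that of (6.1). The last assertion of the theorem was verified in Section 2. ∎

For $(d,q)\in R^n\times L_n^\infty$, let $\Psi^{d,q}$ be obtained from $\Psi$ by using $\hat m(p(0)+d,p(T))$ and $\hat M(t,p+q,\dot p)$, with the singular terms unchanged.

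**COROLLARY.** *Under the hypotheses of Theorem 2, the lower limit in (1.3) equals $\min\Psi$. Moreover, for every $(d,q)$,*

$$\min_p\Psi^{d,q}(p)=\sup_{x\in A_n^r}\Big\{\langle d,x(0)\rangle+\int_0^T\langle q,\dot x\rangle\,dt-\Phi_{l,L}(x)\Big\}. \tag{6.4}$$

*Thus the perturbed value of the reduced dual is everywhere attained and weak\* lower semicontinuous.*

*Proof.* The first assertion follows by comparing (1.3) with (6.1). For (6.4), apply Theorem 2 to $l-\langle d,c_0\rangle$ and $L-\langle q(t),v\rangle$. These functions have the same feasible and admissible arcs as $l$ and $L$. The right side of (6.4) is a supremum of weak* continuous affine functions. ∎

**THEOREM 3.** *Under the hypotheses of Theorem 2, a feasible arc $x$ minimizes $\Phi_{l,L}$ over $A_n^r$ if and only if some dual arc $p$ satisfies the Euler–Lagrange condition (3.7), the conditions (3.8) and (3.9), and the transversality condition*

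$$(p(0),-p(T))\in\partial\hat l(x(0),x(T)). \tag{6.5}$$

*For an optimal $x$, these dual arcs are exactly the minimizers of $\Psi$.*

*Proof.* Condition (6.5) expresses equality in (6.2). By Proposition 1, the four conditions together are equivalent to $\Phi_{l,L}(x)+\Psi(p)=0$. By Theorem 2, this holds exactly when $x$ and $p$ are both minimizers, and $\Psi$ has a minimizer. ∎

Away from the poles, (3.3) shows that (3.9) is a normality condition: the left and right jumps of $p$ are normal at $x(t)$ to $X^-(t)$ and $X^+(t)$ respectively.

*Remark.* The new dual retains every bound supplied by the old one. Suppose that $p\in A_n^1$ and $\Phi_{m,M}(p)<+\infty$. By Fenchel's inequality, $Pp$ satisfies (4.3) with $\beta(t)=\int_0^tM(\tau,p,\dot p)\,d\tau$. Proposition 3 then gives $\Psi(Pp)\le\Phi_{m,M}(p)$.

## 7. Dual Arcs of Bounded Variation

Let $p:[0,T]\to R^n$ have bounded variation. Denote by $D^sp$ the singular part of $dp$, including the atoms $p(t+)-p(t-)$ at all $t\in[0,T]$. Put

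$$\Psi_0(p)=\hat m(p(0),p(T))+\int_0^T\hat M(t,p,\dot p)\,dt+\int_{[0,T]}\sigma\Big(t,\frac{dD^sp}{d|D^sp|}\Big)\,d|D^sp|. \tag{7.1}$$

This is a dual functional of the kind introduced in [10].

**THEOREM 4.** *If the hypotheses of Theorem 2 hold and $\dim S(t)$ is constant, then*

$$\inf\{\Phi_{l,L}(x)\mid x\in A_n^r\}=-\min\{\Psi_0(p)\mid p\text{ of bounded variation}\}. \tag{7.2}$$

*Proof.* Let $x\in A_n^1$ satisfy $\Phi_{l,L}(x)<+\infty$ and $x(t)\in X(t)$ for every $t$. This includes all feasible arcs. By (2.5), $\Phi_{\hat l,\hat L}(x)=\Phi_{l,L}(x)$. Integration by parts and Fenchel's inequality give

$$\Phi_{l,L}(x)+\Psi_0(p)\ge0 \tag{7.3}$$

for every $p$ of bounded variation.

Since $G=[0,T]$, every dual arc has bounded variation. By (3.3) and the sublinearity of $\sigma(t,\cdot)$,

$$\sigma(t,p(t+)-p(t-))\le j_t^-(p)+j_t^+(p).$$

Hence $\Psi_0\le\Psi$ on dual arcs. Theorem 2 and (7.3) now give (7.2). ∎

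**COROLLARY.** *Under the hypotheses of Theorem 4, suppose that every $x\in A_n^1$ with $\Phi_{l,L}(x)<+\infty$ satisfies $x(t)\in X(t)$ for all $t$. Then $\Phi_{l,L}$ has the same infimum over $A_n^1$ as over $A_n^r$.*

*Proof.* Combine (7.3) with (7.2). ∎

We next give a condition under which no restriction to subspaces is needed. Let $X_L(t)$ and $F_L$ be the sets $X(t)$ and $F$ formed with $S(t)\equiv R^n$. They depend only on $L$ and $r$, and $X_L(t)$ is determined by $L$ on arbitrarily short intervals around $t$.

**THEOREM 5.** *Assume* (A)–(C) *and $\operatorname{ri}C\cap\operatorname{ri}F_L\ne\emptyset$. Suppose that some $\bar x\in A_n^r$ with $\Lambda_{0,T}(\bar x)<+\infty$ satisfies $\bar x(t)\in\operatorname{int}X_L(t)$ for every $t$. Then (7.2) holds with $\hat l=l$, with $X=X_L$, and with $\hat L$ equal to $L$ plus the indicator of the constraint $x\in X_L(t)$.*

*Proof.* Translation by $\bar x$ leaves $\Psi_0$ unchanged, by integration by parts. So we may assume $\bar x=0$. By Theorem 4, in case (b) of Theorem 2, it suffices to show that $S\equiv R^n$ is a frame.

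Near any time there are $n+1$ admissible arcs whose values have a fixed ball about $0$ in their convex hull. By compactness, there are a partition of $[0,T]$ into $N$ intervals and constants $\varepsilon>0$, $\rho\ge1$ with the following property. On each interval, finitely many admissible arcs bounded by $\rho\varepsilon$ have, at every time, the closed ball of radius $\varepsilon$ in their convex hull.

Let $t$ belong to one of these intervals, and let $0<|\xi|\le\varepsilon$. Some convex combination $y$ of the arcs, with constant coefficients, has $y(t)=\varepsilon\xi/|\xi|$. The arc $(|\xi|/\varepsilon)y$ is admissible on the interval, passes through $\xi$ at time $t$, and is bounded by $\rho|\xi|$. For $\xi=0$ use the zero arc.

If $|\xi|\le\varepsilon\rho^{-N}$, we can repeat this construction from interval to interval in both directions. We obtain an arc in $\mathscr A[0,T]$ with value $\xi$ at $t$. Thus $R(t)$ spans $R^n$. ∎

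**COROLLARY.** *Assume* (A)–(C). *If $X_L(t)=R^n$ for every $t$ and $\operatorname{ri}C\cap\operatorname{ri}F_L\ne\emptyset$, then*

$$\inf\{\Phi_{l,L}(x)\mid x\in A_n^r\}=-\min\{\Phi_{m,M}(p)\mid p\in A_n^1\}.$$

*Proof.* Theorem 5 applies with $\hat m=m$ and $\hat M=M$. If $\Psi_0(p)<+\infty$, then $D^sp=0$. So $p$ becomes absolutely continuous after a change at countably many interior points, which does not affect $\Psi_0$. ∎

For $r=1$, the dual attainment theorem of [9] assumes, besides the endpoint condition, that for each $\xi\in R^n$ there is $v\in L_n^1$ with $L(\cdot,\xi,v(\cdot))$ majorized by a summable function. This implies $X_L\equiv R^n$. Indeed, take such functions $v_i$ for the vertices of a simplex around $\xi$, and let $\lambda_i$ be the barycentric coordinates. The solution of $\dot x=\sum\lambda_i(x)v_i(t)$, $x(t_0)=\xi$, is admissible near $t_0$ by convexity. The corollary therefore contains that theorem.

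## 8. Examples

The examples show why the ingredients of $\Psi$ are needed. In all of them $T=1$ and $r=1$.

**EXAMPLE 1** (the frame). This adapts a standard finite-dimensional example; compare [7, Section 30]. Let $n=2$. Let $L=\exp(-\sqrt{v_1v_2})$ for $v_1,v_2\ge0$, and $+\infty$ otherwise. Let $l$ be the indicator of the constraint $x_1(0)=x_1(1)=0$.

Every feasible arc has $x_1\equiv0$ and cost $1$. Here $X_L\equiv R^2$, so without a restriction to subspaces the singular terms permit no new dual arcs. Finiteness of $\Phi_{m,M}(p)$ forces $p$ to be a constant $(\lambda,0)$ with $\lambda\le0$, and then $\Phi_{m,M}(p)=0$. The duality gap is $1$.

The canonical frame is $\{0\}\times R^1$. For this frame $\hat M(t,0,0)=-1$, so $\Psi(0)=-1$.

**EXAMPLE 2** (the constraint $X(t)$ in $\hat L$). Let $K\subset[0,1]$ be closed, nowhere dense and of positive measure. Take $n=1$ and $l=0$. Let $L(t,x,v)=x$ for $t\in K$, and let $L$ be the indicator of $x\ge0$ for $t\notin K$.

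Admissible arcs are nonnegative everywhere, by continuity. Hence $X_L(t)=[0,\infty)$, the infimum is $0$, and Theorem 5 applies with $\bar x=1$. The arc $p=0$ minimizes $\Psi_0$.

In contrast, $M(t,p,s)<+\infty$ requires $p=0$, and also $s=1$ when $t\in K$. Therefore $\int M(t,p,\dot p)\,dt=+\infty$ for every $p$ of bounded variation. So $\hat M$ cannot be replaced by $M$, even in Theorem 5.

**EXAMPLE 3** (infinite variation). Let $K$ be any closed nowhere dense subset of $[0,1]$ containing $0$ and $1$. Put $\rho(t)=\operatorname{dist}(t,K)$, and let $g=\sin(1/\rho)$ off $K$ and $g=0$ on $K$. Take $n=1$, $l=0$ and

$$L(t,x,v)=\begin{cases}g(t)v&\text{if }|x|\le\rho(t)^2,\\+\infty&\text{otherwise.}\end{cases}$$

The arcs $\pm\rho^2$ are feasible. So the canonical frame is $\{0\}$ on $K$ and $R^1$ elsewhere, $X(t)=[-\rho(t)^2,\rho(t)^2]$, and $G=[0,1]\setminus K$. On $K$ we have $\hat M=0$. On $G$, both $M$ and $\hat M$ equal $\rho^2|s|$ when $p=g(t)$, and $+\infty$ otherwise.

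For admissible $x$, the function $gx$ is continuous and vanishes on $K$. On $G$ it is locally absolutely continuous, with derivative bounded by $1+|\dot x|$. Hence it is absolutely continuous. Thus $g$ is a dual arc, and its singular terms vanish.

Every dual arc with $\Psi<+\infty$ agrees with $g$ almost everywhere on $G$. It follows that

$$-\inf\Phi_{l,L}=\min\Psi=\Psi(g)=\int_G|\cos(1/\rho(t))|\,dt.$$

Every such arc has infinite variation in each neighborhood of each point of $K$. Restricting the dual to arcs of bounded variation would therefore leave an infinite gap. The exceptional set $K$ can have measure arbitrarily close to $1$.

**EXAMPLE 4** (a pole). Let $n=2$ and $\tau=1-t$. Let $l$ be the indicator of $x_1(0)=0$. For $t<1$ let

$$L(t,x,v)=\begin{cases}\big|1+v_1/\tau+x_1/\tau^2\big|&\text{if }v_2\ge-x_1/\tau^2,\\+\infty&\text{otherwise,}\end{cases}$$

and put $L(1,\cdot,\cdot)=0$. In terms of $c=x_1/\tau$, the cost is $\int|1+\dot c|\,dt$ and the constraint is $\dot x_2\ge-c/\tau$.

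Along an arc of finite cost, $c(1-)$ exists. It is nonnegative because $\dot x_2$ is summable. Since $c(0)=0$ for feasible arcs, the minimum is $1$, attained at $x=0$. The canonical frame is $\{0\}\times R^1$ at $t=0$ and $t=1$. For $0<t<1$ we have $S(t)=X(t)=R^2$ and $\hat M=M$.

Suppose that $\Psi(p)<+\infty$. Then $p(0)=p(1)=0$, the arc $p$ is locally absolutely continuous on $(0,1)$, and $\dot p_2=0$. Testing $j_0^+$ with the constant arcs $(0,\pm N)$ gives $p_2\equiv0$.

A direct calculation shows that $M(t,(p_1,0),(s_1,0))$ is finite exactly when $s_1=p_1/\tau$ and $|\tau p_1|\le1$, and that it then equals $-\tau p_1$. Hence

$$p(t)=\Big(\frac{\lambda}{1-t},\,0\Big)\quad(0<t<1),\qquad|\lambda|\le1.$$

For this arc, $\langle p,x\rangle=\lambda c$ on $(0,1)$. Therefore $j_0^+(p)=0$ and

$$j_1^-(p)=\sup\{-\lambda c(1-)\mid c(1-)\ge0\}.$$

Thus $\Psi(p)=-\lambda$ for $0\le\lambda\le1$, and $\Psi(p)=+\infty$ for $\lambda<0$. The unique minimizer has $\lambda=1$ and a pole at $t=1$. Bounded dual arcs leave a gap of $1$.

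The jump term at the pole cannot be discarded either. If the integrand $|1+\dot c|$ is changed to $|\dot c-1|$, the primal minimum becomes $0$, attained with $c(t)=t$. The same calculation gives $\Psi(p)=\lambda+j_1^-(p)$. Without the last term, $\lambda=-1$ would yield the false lower bound $1$.
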